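# Scalable Model Averaging in High Dimensions: A Sharp Threshold for Equivalence of the Minimum Loss

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Averaging the least squares fits of all $2^p$ subsets of $p$ predictors is computationally out of reach. Zhu et al. (2022) replaced it by an average of univariate regressions on the singular vectors of the design, with weights in a cube. They showed that the two minimum losses are asymptotically equal when $p$ is negligible relative to the minimum risk, and left open the case in which $p$ exceeds the sample size $n$. We study this question for independent errors with bounded densities and fourth moments, a mean with squared norm of order $n$ and an omitted-variable component, and a full-rank design in which a fixed fraction of the predictors carry independent idiosyncratic noise. When the cube is enlarged to an ellipsoid through its vertices, the equivalence holds if and only if $\min(p/n,\,n^{5/4}/p)\to0$. For $n\le p=o(n^{5/4})$, the all-subset minimum loss has exact order $n^5/p^4$. With the cube, the equivalence fails whenever $p/n\to\infty$, however the predictors or singular vectors are screened. These results compare infeasible in-sample minima. When $p/n\to\infty$, no estimator attains the all-subset minimum.

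**KEYWORDS:** All-subset averaging; Asymptotic optimality; High-dimensional data; Hyperplane tessellation; Singular value decomposition

## 1. Introduction

Model averaging deals with uncertainty about the predictors by combining the fits of several models. Its standard benchmark is the smallest loss that any choice of weights could have achieved. Hansen (2007) and Wan, Zhang, and Zou (2010) gave conditions under which Mallows weights reach such a benchmark, and Hansen and Racine (2012) did so for jackknife weights.

If the predictors have no natural order, the natural benchmark involves all $2^p$ subsets. Zhu et al. (2022) matched it with only $p$ weights, by using the singular value decomposition (SVD) of the design. Their main theorem states that the scalable and all-subset minimum losses are asymptotically equal if $p/\xi_n\to0$, where $\xi_n$ is the minimum risk. For a mean with squared norm $O(n)$, this forces $p=o(n)$. For $p\ge n$ they proposed three screening procedures and asked whether the equivalence persists, suggesting that it might under a factor model.

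Later work has clarified several related questions. For orthogonal designs, Peng, Li, and Yang (2025) studied when the optimal all-subset risk is attainable, and Peng (2025) showed that the minimax risk ratio is of order $\log p$. Cui and Yang (2026) approximated that risk with small collections of models under orthogonality, and retained a fraction of its gain under a correlated design. Building on Bellec (2018), Peng (2026) found the minimax regret for averaging $M$ affine estimators when $\log M$ is at most of order $n$. High-dimensional optimality results, such as those of Ando and Li (2014), Wan, Fang, and Jiang (2025), and Yu, Li, and Zhang (2026), refer to a constructed list of candidates. To our knowledge, the all-subset minimum loss has not been determined for $p>n$.

In this article, we determine its order and extend the equivalence theorem to high dimensions. We keep the SVD estimator, which has at most $\min(n,p)$ weights, and merge its interval constraints into one quadratic constraint. Our conditions, stated in Section 2.3, require independent errors with bounded densities and fourth moments, a mean with squared norm of order $n$ and an omitted-variable component, and a full-rank design with idiosyncratic noise. Under them we prove three results.

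First, the minimum loss of the enlarged class is asymptotically equal to the all-subset minimum if and only if $\min(p/n,\,n^{5/4}/p)\to0$. Thus the equivalence breaks down when $p$ reaches the order of $n$, and returns when $p/n^{5/4}\to\infty$.

Second, the all-subset minimum has exact order $n^5/p^4$ for $n\le p=o(n^{5/4})$. Above the threshold it is bounded in probability. It then has an explicit limit law if the errors are homoscedastic, the signal strength converges, and no coordinate of the mean dominates.

Third, the question of Zhu et al. (2022) has a negative answer whenever $p/n\to\infty$. This covers all three of their procedures, and includes factor models.

Section 2 presents the estimators and the equivalence theorem. Section 3 converts scalable weights into weights on the original models. Section 4 treats the high-dimensional minimum loss, and Section 5 concludes. All proofs are in the Appendix.

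## 2. Scalable Model Averaging over an Ellipsoid

### 2.1. All-Subset Averaging Estimators

We observe $y=\mu+e\in\mathbb R^n$ and an $n\times p$ matrix $X$ with columns $x_1,\dots,x_p$, where $p$ depends on $n$. The mean $\mu$ need not be linear in $X$, and may depend on unobserved variables. For $S\subseteq\{1,\dots,p\}$, let $H_S$ be the orthogonal projection onto the span of $\{x_j:j\in S\}$, with $H_\emptyset=0$. Write $H$ for the projection onto the column space $\mathrm{col}(X)$, and $r$ for the rank of $X$.

For nonnegative weights $\tilde w_S$ that sum to one, the all-subset estimator and its minimum loss are
$$
\tilde\mu(\tilde w)=\sum_S\tilde w_SH_Sy,\qquad \tilde L_n=\min_{\tilde w}\|\tilde\mu(\tilde w)-\mu\|^2 .
$$

### 2.2. Scalable Estimators with Ellipsoidal Weights

Let $u_1,\dots,u_r$ be the left singular vectors of $X$, and put $\hat\beta_j=u_j^\top y$. The estimator of Zhu et al. (2022) and its loss are
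$$
\hat\mu(w)=\sum_{j=1}^r w_j\hat\beta_ju_j,\qquad L(w)=\|\hat\mu(w)-\mu\|^2 .
$$
Their weight set $\mathcal H=[0,1]^r$ is defined by the $r$ constraints $w_j(1-w_j)\ge0$. We retain only a weighted sum of these constraints:
$$
\mathcal E=\Big\{w\in\mathbb R^r:\ \sum_{j=1}^r\hat\beta_j^2\,w_j(1-w_j)\ge0\Big\}.
$$
Minimizing a convex quadratic criterion over $\mathcal E$ is a convex problem with $r$ variables and one constraint. Let $L_n^{\mathcal H}$ and $L_n^{\mathcal E}$ be the minima of $L(w)$ over $\mathcal H$ and $\mathcal E$.

Suppose that no $\hat\beta_j$ is zero, which holds almost surely under Condition C.1 below. Then $\mathcal E$ is an ellipsoid through the vertices of $\mathcal H$, and its fitted vectors form the ball
$$
\mathbb B=\{h\in\mathrm{col}(X):h^\top(y-h)\ge0\},
$$
with center $Hy/2$ and radius $\|Hy\|/2$. Every $H_Sy$ lies on the boundary of $\mathbb B$. This is the classical ellipsoid of constrained least squares estimates (Leamer and Chamberlain 1976; Leamer 1978). In particular, $L_n^{\mathcal E}\le\tilde L_n$ in every dimension. The issue is when averages of subset fits fill enough of the ball for the two minima to agree.

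### 2.3. Asymptotic Equivalence of the Minimum Losses

We write "whp" for "with probability tending to one", and set $0/0=1$ in ratios of losses. The following conditions involve a constant $K\ge1$. The matrix $A$ in C.1 is the one introduced in C.3.

**Condition C.1.** Given $(X,\mu,A)$, the errors $e_i$ are independent, with mean zero, fourth moments at most $K$, and densities bounded by $K$.

**Condition C.2.** $K^{-1}\le\|\mu\|^2/n\le K$ whp.

**Condition C.3.** The rank of $X$ is $\min(n,p)$ whp. There is a nonrandom set $J$ of at least $p/K$ indices such that, after rescaling the columns by nonzero constants,
$$
x_j=a_j+g_j,\qquad E\|a_j\|^2\le Kn,\qquad j\in J.
$$
The entries $g_{ij}$ are independent, with mean zero, variance one, and fourth moments at most $K$. The array $(g_{ij})$ is independent of $(\mu,e,A)$, where $A=(a_j)_{j\in J}$.

**Condition C.4.** Given $X$, the vector $\mu$ has a density on $\mathbb R^n$ bounded by $K^n$.

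**Remark.** C.1 allows heteroscedasticity. C.4 describes misspecification by omitted variables. It holds if $\mu=f(X)+\eta$, where $f$ is arbitrary and, given $X$, the $\eta_i$ are independent with densities bounded by $K$.

C.3 allows discrete predictors and arbitrary dependence among the $a_j$. In a factor model with bounded loadings and independent idiosyncratic errors, $a_j$ is the common component.

C.3 also covers independent $N(0,\Sigma)$ rows with bounded variances and $\Sigma\succeq cI$, when $\mu=X\theta+\eta$ for any $\theta$ and $(\eta,e)$ is independent of $X$. To see this, let $J$ index the $\lfloor p/2\rfloor$ smallest $|\theta_j|$. For a row $x$ and a vector $\alpha$ supported on $J$,
$$
\mathrm{var}(x^\top\alpha\mid x^\top\theta)\ge c\min_t\|\alpha-t\theta\|^2\ge c\|\alpha\|^2/2 .
$$
Hence, on an enlarged probability space, an independent Gaussian array with variance $c/2$ can be split off from these columns.

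Let $\xi_n=\inf_{w\in\mathcal H}E\{L(w)\mid X,\mu\}$.

**Theorem 1.**

(a) *If $E(ee^\top\mid X,\mu)\preceq KI$ and $r/\xi_n\to0$ in probability, then both $L_n^{\mathcal H}/\tilde L_n$ and $L_n^{\mathcal E}/\tilde L_n$ equal $1+O_P(r/\xi_n)$.*

(b) *Under Conditions C.1–C.3, if $p/n^{5/4}\to\infty$, then*
$$
L_n^{\mathcal E}/\tilde L_n\to1\quad\text{in probability.}\tag{1}
$$

(c) *Under Conditions C.1–C.4, (1) holds if and only if $\min(p/n,\ n^{5/4}/p)\to0$.*

Part (a) contains Theorem 1 of Zhu et al. (2022), with expectations taken conditionally on the design. It needs only two moments and gives a rate. Its proof is elementary, because the bias of the full model dominates all three minima. The substance of Theorem 1 lies in (b) and (c). In (b), that bias is zero and $r/\xi_n$ is bounded away from zero whp. Nevertheless, $n$ weights reproduce the minimum loss of $2^p$ weights, with no upper limit on $p$.

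## 3. Weights on the Original Models

The proof of Theorem 1(b) is constructive. For a unit vector $v$, put $s_j=\mathrm{sign}(x_j^\top v)$, with $\mathrm{sign}(0)=0$, and define
$$
\mathcal P(v)=\{z\perp v:\ s_jx_j^\top(v+z)\ge0\text{ for all }j\},\qquad \rho(v)=\sup_{z\in\mathcal P(v)}\|z\|.
$$
The hyperplanes orthogonal to the predictors cut $\mathbb R^n$ into cells, and $\mathcal P(v)$ is a cross-section of the cell containing $v$. Its vertices give the residual directions of models with $n-1$ predictors. Algorithm 1 averages these models.

**Algorithm 1** *Conversion to all-subset weights*

1. Given $w\in\mathcal E$, set $h=\hat\mu(w)$, $v=(y-h)/\|y-h\|$, and $b=v^\top y$.
2. Write $0=\sum_l\lambda_lz_l$ as a convex combination of at most $n$ vertices of $\mathcal P(v)$. Let $S_l$ index $n-1$ constraints that determine $z_l$.
3. Compute
$$
\alpha_l=\frac{1+\|z_l\|^2}{1+z_l^\top y/b},\qquad \alpha=\sum_l\lambda_l\alpha_l,\qquad t=\min(\|y-h\|,\ b/\alpha).
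$$
4. Give weight $t\lambda_l\alpha_l/b$ to model $S_l$, and the remaining weight $1-t\alpha/b$ to the full model.

Step 2 is the constructive form of Carathéodory's theorem. One finds a vertex of the smallest face containing the current point, moves along the ray from that vertex through the point until a smaller face is reached, and repeats. This takes a number of arithmetic operations polynomial in $n$ and $p$.

**Proposition 1.** *Suppose that $r=n$, $h\ne y$, and $2\rho(v)\|y\|\le b$. Then Algorithm 1 returns valid weights $\tilde w$ on at most $n+1$ models. Moreover, $v^\top h\ge0$ and*
$$
\|\tilde\mu(\tilde w)-h\|\le\Big(\frac{4\rho(v)^2\|y\|^2}{b}-v^\top h\Big)_+ .
$$

The error is quadratic in the radius of the cell, because the first-order deviations of the selected models cancel. For the optimal $w$, Lemma 4 in the Appendix gives $\rho(v)=O_P(n/p+n^{-1/3})$ under C.1–C.3 when $p/n\to\infty$. The error is therefore $O_P(n^{5/2}/p^2)+o_P(1)$, which explains the exponent $5/4$.

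The scale $n/p$ for Gaussian cells is familiar, up to logarithms, from one-bit compressed sensing (Jacques et al. 2013). Restricting attention to hyperplanes that pass close to the target is an idea used by Balcan and Long (2013) and Lybrand, Ma, and Saab (2021). Dirksen and Mendelson (2021) studied non-Gaussian tessellations. We prove the version needed here, which has no logarithm, assumes four moments, and allows the common components $a_j$.

## 4. The Minimum Loss for High-Dimensional Data

We now describe the all-subset benchmark itself.

**Theorem 2.**

(a) *Under Conditions C.1–C.4, if $n\le p=o(n^{5/4})$, then $\tilde L_n=O_P(n^5/p^4)$, and $\tilde L_n\ge c\,n^5/p^4$ whp for a constant $c>0$.*

(b) *Under Conditions C.1–C.3, if $p/n^{5/4}\to\infty$, then $\tilde L_n=O_P(1)$. Suppose also that all conditional error variances equal a constant $\sigma^2$, that $\|\mu\|^2/n\to\tau^2$ in probability, and that $\max_i|\mu_i|=o_P(\sqrt n)$. Then $\Pr(\tilde L_n=0)\to1/2$ and*
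$$
\tilde L_n\ \to\ \frac{\sigma^2\tau^2}{\sigma^2+\tau^2}\,\max(Z,0)^2\quad\text{in distribution},\qquad Z\sim N(0,1).
$$

The lower bound in (a) uses C.3 only through the rank. Thus no full-rank design satisfying the other conditions has a minimum loss of smaller order. The bound is a statistical counterpart of the rate $M^{-2/(n-1)}$ for approximating a ball by a polytope with $M$ vertices (Bronshteyn and Ivanov 1975).

We next consider the three high-dimensional procedures of Zhu et al. (2022). These screen the predictors, discard small singular values, or screen the singular vectors. Each produces orthonormal vectors $q_1,\dots,q_k$ from the data and has minimum loss
$$
L_n^Q=\min_{w\in[0,1]^k}\Big\|\sum_{j=1}^kw_j(q_j^\top y)q_j-\mu\Big\|^2 .
$$

**Theorem 3.** *Assume Conditions C.1–C.4 and $p/n\to\infty$. Then $\tilde L_n=o_P(n)$. There is a constant $c>0$ such that, for every measurable rule choosing $k$ and orthonormal $q_1,\dots,q_k$ from $(X,y)$, we have $L_n^Q\ge cn$ whp. Hence*
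$$
\tilde L_n/L_n^Q\to0\quad\text{in probability.}
$$
*The loss of every estimator based on $(X,y)$ is also at least $cn$ whp.*

Under these conditions, no improvement in screening can restore the equivalence for the cube. A change of weight set, as in Theorem 1, is necessary.

## 5. Conclusion and Discussion

Under Conditions C.1–C.4, we have found the exact range of dimensions in which SVD averaging over $\mathcal E$ has the same minimum loss as all-subset averaging. We have also determined the order of the all-subset minimum for $n\le p=o(n^{5/4})$, and shown that cube weights cannot match it when $p/n\to\infty$.

Like the theorem they extend, these results concern weights chosen with knowledge of $\mu$ and of the realized errors. Theorem 3 shows that data-driven weights cannot reach this benchmark when $p/n\to\infty$. Optimality results in that setting therefore need a different benchmark, such as one with a restricted model size.

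Several questions remain. We have not decided when the cube gives equivalence if $p$ is proportional to $n$, nor identified the constant in the rate $n^5/p^4$. Our results do not cover minimum risk or out-of-sample loss, and we report no numerical study.

## Appendix: Proofs

Constants $c,C>0$ may change from line to line. They depend only on $K$ and on parameters held fixed in the argument. We write $x_-=\max(-x,0)$.

### A.1. Preliminaries

Let $B_n=\|(I-H)\mu\|^2$. Let $D_n$ and $d_n$ be the distances from $H\mu$ to $\mathrm{conv}\{H_Sy\}$ and to $\mathbb B$, respectively. Under C.1, almost surely,
$$
\tilde L_n=B_n+D_n^2,\qquad L_n^{\mathcal E}=B_n+d_n^2,\qquad d_n\le D_n .
$$
Since $\mathbb B$ is a ball,
$$
d_n=\tfrac12\big(\|H(\mu-e)\|-\|H(\mu+e)\|\big)_+=\frac{2(\mu^\top He)_-}{\|H(\mu-e)\|+\|H(\mu+e)\|}.\tag{A.1}
$$
The denominator is at least $2\|H\mu\|$. The conditional error variances lie in $[1/(12K^2),\sqrt K]$, where the lower bound follows from the density bound. Under C.1 and C.2, Chebyshev's inequality therefore gives
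$$
d_n=O_P(1),\qquad |\mu^\top He|+|\mu^\top e|=O_P(\sqrt n),\qquad \|e\|,\ \|\mu\pm e\|\in[c\sqrt n,C\sqrt n]\ \text{ whp}.\tag{A.2}
$$

For $1\le m\le n$, a ball of radius $t\sqrt n$ in $\mathbb R^m$ has volume
$$
\frac{(\pi n)^{m/2}t^m}{\Gamma(m/2+1)}\le(18n/m)^{m/2}t^m\le18^{n/2}t^m.\tag{A.3}
$$

### A.2. The Lower Bound

**Lemma 1.** *Let $h_1,\dots,h_M\in\mathrm{col}(X)$ satisfy $h_l^\top(y-h_l)=0$. Every $h$ in their convex hull satisfies*
$$
\|h-H\mu\|\,\|H(\mu-e)\|\ge\min_l\|h_l-H\mu\|^2-\mu^\top He .
$$

*Proof.* Since $\|h_l\|^2=h_l^\top H(\mu+e)$, we have
$$
\|h_l-H\mu\|^2=(He-H\mu)^\top(h_l-H\mu)+\mu^\top He .
$$
The right side is affine in $h_l$. Average over $l$ and apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *Assume C.1, C.2, and C.4. Suppose that $r=r_n$ whp, where $r_n\ge\gamma n$ is nonrandom and $\gamma>0$ is fixed. Let $h_1,\dots,h_M$ be measurable functions of $(X,y)$, with $M$ nonrandom. Then*
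$$
\min_l\|h_l-H\mu\|^2\ge c\,nM^{-2/r_n}\quad\text{whp}.
$$

*Proof.* Choose a constant $R\ge1$ such that $\Omega=\{\|\mu\|,\|y\|\le R\sqrt n\}$ holds whp. Condition on a design of rank $r_n$. The pair $(\mu,e)$ has density at most $K^{2n}$, and so does $(\mu,y)$. Integrate first over $H\mu$ with $y$ fixed, and then over $(I-H)\mu$ and $y$. By (A.3),
$$
\Pr\big(\Omega,\ \|h_l-H\mu\|\le t\sqrt n\ \big|\ X\big)\le C_0^n\,t^{r_n},\qquad C_0=18^{3/2}K^2R^2 .
$$
For $t=(2C_0)^{-1/\gamma}M^{-1/r_n}$, the sum of these probabilities over $l$ is at most $2^{-n}$. ∎

Now assume C.1–C.4 and $p\ge\gamma n$, with $\gamma\in(0,1]$, and put $r_n=\min(n,p)$. Every subset fit is the fit of a subset of size at most $r_n$. There are at most $(3p/r_n)^{r_n}$ such subsets. Lemmas 1 and 2 give
$$
D_n\,\|H(\mu-e)\|\ge c\,n^3/p^2-\mu^\top He\quad\text{whp}.\tag{A.4}
$$
If also $p=o(n^{5/4})$, then $\sqrt n=o(n^3/p^2)$, and (A.2) yields
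$$
D_n^2\ge c\,n^5/p^4\quad\text{whp}.\tag{A.5}
$$

### A.3. Proof of Proposition 1

Since $h\in\mathbb B$, we have $v^\top h\ge0$ and $b=\|y-h\|+v^\top h>0$. Put $\kappa=\rho(v)\|y\|/b$. Then $\rho(v)\le\kappa\le1/2$.

The set $\mathcal P(v)$ is a bounded polyhedron that contains zero and lies in a space of dimension $n-1$, so Step 2 is possible. At the vertex $z_l$, the $n-1$ predictors in $S_l$ are linearly independent and orthogonal to $v+z_l$. Hence
$$
y-H_{S_l}y=\frac{(v+z_l)^\top y}{1+\|z_l\|^2}\,(v+z_l)=\frac b{\alpha_l}(v+z_l).
$$
The numbers $\zeta_l=z_l^\top y/b$ satisfy $|\zeta_l|\le\kappa$ and $\sum_l\lambda_l\zeta_l=0$. In particular $\alpha_l>0$, so the weights are nonnegative and sum to one. The full model has zero residual, and therefore
$$
y-\tilde\mu(\tilde w)=t\sum_l\lambda_l(v+z_l)=tv .
$$
Because $(1+\zeta)^{-1}\le1-\zeta+2\zeta^2$ for $|\zeta|\le1/2$,
$$
\alpha\le(1+\kappa^2)(1+2\kappa^2)\le1+4\kappa^2 .
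$$
Thus $b/\alpha\ge b-4b\kappa^2$, and
$$
\|\tilde\mu(\tilde w)-h\|=(\|y-h\|-b/\alpha)_+\le(4b\kappa^2-v^\top h)_+ .\qquad∎
$$

### A.4. The Radius of a Cell

We use the Berry–Esseen bound of Bentkus (2005). Let $Y_i\in\mathbb R^m$ be independent and centered, and let their sum have invertible covariance $\Sigma$. On every convex set, the laws of $\sum_iY_i$ and $N(0,\Sigma)$ differ by at most $Cm^{1/4}\sum_iE\|\Sigma^{-1/2}Y_i\|^3$.

**Lemma 3.** *Let $g\in\mathbb R^n$ have independent entries with mean zero, variance one, and fourth moments at most $K$. Fix $T\ge1$. There are $c_0,c_1>0$ and $n_0$, depending only on $K$ and $T$, with the following property. If $n\ge n_0$, the vectors $u,v$ are orthonormal, $\|v\|_3\le Tn^{-1/6}$, and $\mathcal I\subset[-T-1,T+1]$ is an interval of length $\delta\ge n^{-1/3}$, then*
$$
\Pr(g^\top v\in\mathcal I)\le\delta,\qquad \Pr(g^\top v\in\mathcal I,\ g^\top u\le-c_0)\ge c_1\delta .
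$$

*Proof.* All estimates are uniform in $u$, $v$, $\mathcal I$, and the law of $g$. The first probability is at most $\delta/\sqrt{2\pi}+O(n^{-1/2})$, which proves the first claim.

For the second claim, we separate the large coordinates of $u$. Let $F=\{i:|u_i|>n^{-2/5}\}$. Then $|F|\le n^{4/5}$, and Hölder's inequality gives
$$
\|v_F\|\le|F|^{1/6}\|v\|_3\le Tn^{-1/30}.
$$
Consequently $\|v_{F^c}\|\to1$ and $u_{F^c}^\top v_{F^c}=-u_F^\top v_F\to0$.

Let $g'$ agree with $g$ on $F$ and have independent standard normal entries elsewhere. Let $Z$ be a further independent standard normal variable, and fix $\epsilon\in(0,1]$. Given $g_F$, the pairs
$$
(g^\top v,\ g^\top u+\epsilon Z)\quad\text{and}\quad(g'^\top v,\ g'^\top u+\epsilon Z)
$$
have the same mean and covariance, and the second is Gaussian. This covariance is at least $(\epsilon^2/2)I$ for large $n$. Apply Bentkus's bound, splitting $\epsilon Z$ into arbitrarily many independent Gaussian pieces so that their third moments are negligible. The two laws differ on rectangles by at most
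$$
C\epsilon^{-3}\big(\|v\|_3^3+\|u_{F^c}\|_3^3\big)=O(\epsilon^{-3}n^{-2/5})=o(\delta).\tag{A.6}
$$

Set
$$
V_1=g_F^\top v_F,\quad V_2=g_{F^c}'^\top v_{F^c},\quad \omega=\frac{u_{F^c}^\top v_{F^c}}{\|v_{F^c}\|^2},\quad W=g'^\top u+\epsilon Z-\omega V_2 .
$$
Then $\omega\to0$, and $V_2$ is normal, has variance tending to one, and is independent of $(V_1,W)$. The variable $W$ is centered, has variance in $[1/2,2]$ for large $n$, and has fourth moment bounded in terms of $K$ alone. By Hölder's inequality,
$$
EW_-=\tfrac12E|W|\ge\tfrac12(EW^2)^{3/2}(EW^4)^{-1/2}.
$$
The Paley–Zygmund inequality now gives $\Pr(W\le-3c_0)\ge2c_0$, where $c_0>0$ depends only on $K$. Also $\Pr(|V_1|>1)\le\|v_F\|^2\le c_0$ for large $n$.

On $\{W\le-3c_0,\ |V_1|\le1\}$, the event $V_2\in\mathcal I-V_1$ has conditional probability at least $c_T\delta$, where $c_T>0$ depends only on $T$. That event implies $|\omega V_2|\le|\omega|(T+2)\le c_0$ for large $n$. Hence
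$$
\Pr(g'^\top v\in\mathcal I,\ g'^\top u+\epsilon Z\le-2c_0)\ge c_0c_T\delta .
$$
Use (A.6) to return to $g$, and remove the event $\{g^\top v\in\mathcal I,\ \epsilon Z<-c_0\}$. By the first claim,
$$
\Pr(g^\top v\in\mathcal I,\ g^\top u\le-c_0)\ge\{c_0c_T-o(1)-\Pr(Z<-c_0/\epsilon)\}\,\delta .
$$
Choose $\epsilon$ so that $\Pr(Z<-c_0/\epsilon)\le c_0c_T/3$, and take $c_1=c_0c_T/3$. ∎

**Lemma 4.** *Assume C.3 and $p/n\to\infty$. Let $v$ be a unit vector determined by $(\mu,e,A)$, with $\|v\|_3=O_P(n^{-1/6})$ and $\sum_{j\in J}(a_j^\top v)^2=O_P(p)$. Then $\rho(v)=O_P(n/p+n^{-1/3})$.*

*Proof.* Rescaling the columns does not change $\mathcal P(v)$. Condition on $(\mu,e,A)$. For a large fixed $T$, outside an event of arbitrarily small probability, $\|v\|_3\le Tn^{-1/6}$ and the set $J'=\{j\in J:|a_j^\top v|\le T\}$ has size $q\ge p/(2K)$.

Fix $\Lambda\ge1$ and put $\delta=\Lambda n/p+n^{-1/3}$, which is at most one for large $n$. Let $N_0$ count the $j\in J'$ with $0<|x_j^\top v|<\delta$. For a unit vector $u\perp v$, let $N(u)$ count those among them that also satisfy $s_jx_j^\top u\le-c_0$.

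If $a_j^\top u\le0$, index $j$ is counted in $N(u)$ whenever $0<x_j^\top v<\delta$ and $g_j^\top u\le-c_0$. If $a_j^\top u>0$, it is counted whenever $-\delta<x_j^\top v<0$ and $g_j^\top u\ge c_0$. Lemma 3, applied to $u$ or $-u$, gives
$$
EN(u)\ge c_1q\delta,\qquad EN_0\le2q\delta .
$$

For $m$ fixed points and a class of sets of Vapnik–Chervonenkis dimension $d$, the expected supremum of the absolute Rademacher sum of the indicators is at most $C\sqrt{dm}$ (Vershynin 2018, Section 8.3). Here $N(u)$ counts how many of the $N_0$ points $s_jx_j$ lie in a half-space, and half-spaces have dimension $n+1$. Symmetrization therefore yields
$$
E\sup_u|N(u)-EN(u)|\le CE\sqrt{nN_0}\le C\sqrt{nq\delta}.
$$
By Markov's inequality, the probability that $N(u)=0$ for some $u$ is at most $C\sqrt{n/(q\delta)}\le C\Lambda^{-1/2}$.

Outside that event, take any nonzero $z=\|z\|u\in\mathcal P(v)$ and an index $j$ counted in $N(u)$. Then
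$$
0\le s_jx_j^\top(v+z)\le\delta-c_0\|z\| .
$$
Thus $\rho(v)\le\delta/c_0$. Taking first $T$ and then $\Lambda$ large proves the lemma. ∎

**Lemma 5.** *Assume C.1–C.3 and $p/n\to\infty$. There is a nonnegative $\Delta_n=O_P(n^{5/2}/p^2+n^{-1/6})$ such that the following hold whp:*

(i) $L_n^{\mathcal E}=d_n^2$ *and* $d_n\le\tilde L_n^{1/2}\le d_n+\Delta_n$;

(ii) *if $\mu^\top e\ge\Delta_n\|e\|$, then* $\tilde L_n=0$.

*Proof.* Let $h^*$ be the projection of $\mu$ onto $\{h\in\mathbb R^n:h^\top(y-h)\ge0\}$. It depends only on $(\mu,e)$. Whp $H=I$, so this ball is $\mathbb B$ and $\|h^*-\mu\|=d_n=O_P(1)$.

Write $y-h^*=e+(\mu-h^*)$, and let $v$ be its direction. By (A.2), $b=v^\top y\ge\|y-h^*\|\ge c\sqrt n$ whp. Therefore, whp,
$$
\|v\|_3\le Cn^{-1/2}(\|e\|_3+d_n)=O_P(n^{-1/6}),
$$
$$
\sum_{j\in J}(a_j^\top v)^2\le\frac Cn\sum_{j\in J}\big\{(a_j^\top e)^2+d_n^2\|a_j\|^2\big\}=O_P(p).
$$
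The last step uses $E(a_j^\top e)^2\le\sqrt K\,E\|a_j\|^2$.

Lemma 4 now applies. It shows that $2\rho(v)\|y\|\le b$ whp, and that $\Delta_n=4\rho(v)^2\|y\|^2/b$ has the stated order. Proposition 1 with $h=h^*$ gives (i). If $\mu^\top e\ge0$, then $h^*=\mu$ and $v^\top h^*=\mu^\top e/\|e\|$, so the same proposition gives (ii). ∎

### A.5. Proof of Theorem 1

*Part (a).* Each of the three classes of fitted vectors lies in $\mathrm{col}(X)$ and contains $Hy$. All three minima therefore lie in $[B_n,\ B_n+\|He\|^2]$. We have $E(\|He\|^2\mid X,\mu)\le Kr$, so $\xi_n\le B_n+Kr$. Hence $B_n\ge\xi_n/2$ whp and $\|He\|^2/B_n=O_P(r/\xi_n)$.

*Part (b).* Here $\Delta_n=o_P(1)$ in Lemma 5. If independent variables have densities bounded by $K$, any linear combination with a unit coefficient vector has density bounded by $\sqrt2K$ (Rudelson and Vershynin 2015, Theorem 1.2). Applying this conditionally to $\mu^\top e/\|\mu\|$ and using C.2, we obtain
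$$
\sqrt n/|\mu^\top e|=O_P(1).
$$
Thus, outside an event of vanishing probability, $\mu^\top e>0$ implies $\mu^\top e\ge\Delta_n\|e\|$, and both minima are zero. On $\{\mu^\top e<0\}$, (A.1) and (A.2) give, whp,
$$
\Delta_n/d_n\le C\Delta_n\sqrt n/|\mu^\top e|=o_P(1).
$$
Lemma 5(i) then proves (1).

*Part (c), sufficiency.* By passing to subsequences, we may assume that $p/n^{5/4}\to\infty$ or $p/n\to0$. The first case is part (b). In the second, C.4 and (A.3) give, for $t\le1$ and $p\le n/2$,
$$
\Pr(B_n\le t^2n,\ \|\mu\|^2\le Kn\mid X)\le(18K^{3/2})^n\,t^{n/2}.
$$
This tends to zero for a small fixed $t$. Hence $\xi_n\ge B_n\ge cn$ whp, and part (a) applies.

*Part (c), necessity.* If the condition fails, there is a subsequence with $\gamma n\le p\le n^{5/4}/\gamma$ for some $\gamma\in(0,1]$. Along a further subsequence, one of three cases occurs.

*Case 1: $p<n$.* By (A.5) and C.2, $D_n^2\ge cn$ and $B_n\le Kn$ whp. Therefore
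$$
\frac{L_n^{\mathcal E}}{\tilde L_n}=\frac{B_n+d_n^2}{B_n+D_n^2}\le\frac K{K+c}+o_P(1).
$$

*Case 2: $n\le p=o(n^{5/4})$.* Here $B_n=0$ whp and $d_n=O_P(1)$, while $D_n\to\infty$ in probability by (A.5). The ratio tends to zero.

*Case 3: $p\asymp n^{5/4}$.* Now $H=I$ whp. By (A.4), (A.1), and (A.2), there is $c_2>0$ such that, whp,
$$
D_n\|\mu-e\|\ge c_2\sqrt n-\mu^\top e,\qquad d_n\|\mu-e\|=\{1+o_P(1)\}(\mu^\top e)_- .
$$
Cantelli's inequality, applied conditionally, bounds $\Pr(\mu^\top e\le c_2\sqrt n/2)$ away from zero. By tightness, the same is true of the probability that $-R\sqrt n\le\mu^\top e\le c_2\sqrt n/2$, for a large fixed $R$. On this event, apart from a set of vanishing probability, $D_n>0$ and $d_n/D_n\le R/(R+c_2)+o_P(1)$.

In each case (1) fails. ∎

### A.6. Proof of Theorem 2

*Part (a).* The lower bound is (A.5). For the upper bound, pass to subsequences on which $p/n$ is bounded or tends to infinity. In the first case, the empty model gives $\tilde L_n\le\|\mu\|^2=O_P(n^5/p^4)$. In the second, apply Lemma 5(i), noting that $d_n=O_P(1)$ and $n^{5/2}/p^2\to\infty$.

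*Part (b).* Lemma 5 gives $\tilde L_n^{1/2}=d_n+o_P(1)=O_P(1)$. Under the additional assumptions, $n^{-2}\sum_i\mu_i^4\to0$ in probability. Lyapunov's theorem, applied conditionally, gives $\mu^\top e/\sqrt n\to N(0,\sigma^2\tau^2)$ in distribution. Also $\|\mu\pm e\|^2/n\to\sigma^2+\tau^2$ in probability. The limit law follows from (A.1). Finally, the proof of Theorem 1(b) shows that $\Pr(\tilde L_n=0)=\Pr(\mu^\top e>0)+o(1)$, which tends to $1/2$. ∎

### A.7. Proof of Theorem 3

Lemma 5 gives $\tilde L_n=O_P(1+n^5/p^4)=o_P(n)$.

The fitted vectors defining $L_n^Q$ form the convex hull of the $2^k$ points $\sum_{j\in S}(q_j^\top y)q_j$, $S\subseteq\{1,\dots,k\}$. Each such point $h$ is a function of $(X,y)$ and satisfies $h^\top(y-h)=0$. Repeat points if necessary to obtain a list of length $M=2^n$. Since $H=I$ whp, Lemma 2 shows that all of them are at squared distance at least $cn$ from $\mu$ whp. Lemma 1 and (A.2) then give, whp,
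$$
(L_n^Q)^{1/2}\ge\frac{cn-\mu^\top e}{\|\mu-e\|}\ge c'\sqrt n .
$$
The claim about arbitrary estimators is Lemma 2 with $M=1$. ∎
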